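# A Short Proof of Identifiability for Mixtures of Functional Linear Models under a Sharp Covariate Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite mixtures of concurrent functional linear models with Gaussian errors describe populations in which a response curve depends on covariate curves differently in different groups. Wang, Huang, Wu and Yao (2016) state that such a mixture is identifiable if its components are distinct at one time point and the domain of the covariate contains an open set at every time. A short, self-contained proof is given under a nondegeneracy condition on the covariate process. It uses one comparison of moment generating functions per component and no earlier identifiability theorem. The condition follows from the open set assumption if, for instance, the covariate has a density at the separating time or can vary freely at different times. Open sets in the marginal supports alone are not enough, as an example shows. The condition is also necessary: for a given covariate process and linear class of coefficient functions, it holds at a time point exactly when all mixtures separated at that point are identifiable.

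**Keywords:** Mixtures of functional linear regressions; Identifiability; Gaussian process; Moment generating function; Covariate design.

## 1. Introduction

In functional regression, each subject contributes a response curve and one or more covariate curves; see Ramsay and Silverman (2005) for background. The concurrent linear model links these curves at equal times through

$$y(t)=\mathbf X(t)^T\boldsymbol\beta(t)+\varepsilon(t),\qquad t\in T. \tag{1.1}$$

Wang et al. (2016) let the coefficient function and the error covariance in (1.1) depend on an unobserved class, and use the resulting mixture to study CO₂ emissions and GDP. Their Theorem 1, which asserts that the mixture is identifiable, is the subject of this article.

Identifiability of Gaussian mixtures has a long history. Teicher (1963) settles the univariate case by comparing growth rates of transforms. Yakowitz and Spragins (1968) relate identifiability to linear independence and treat the multivariate case. Hennig (2000) shows that for mixtures of regressions the answer depends on how the design can be covered by hyperplanes. Gormley and Frühwirth-Schnatter (2018, Section 5.2) review the underlying obstacle, which is that labels may switch between design points. Huang and Yao (2012) allow varying proportions, and Huang et al. (2014) consider mixtures of Gaussian processes. Dang et al. (2017) and Balsells-Rodas et al. (2024) obtain identifiability for conditional Gaussian models with vector responses, the latter by working at covariate values where the components differ.

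The only earlier proof of the functional result that we know is that of Wang et al. (2016), which follows Huang et al. (2014). It applies the identifiability theorem for mixtures of regressions at each separating time, obtaining a permutation of labels that may depend on time. It then applies the theorem for multivariate Gaussian mixtures at triples of times to reconcile these permutations, and ends with a continuity argument.

In this article we replace these steps by one comparison. We take a single component of a competing representation and choose finitely many times, and one covariate value, at which it can be told apart from every true component different from it. The moment generating function then shows that it is a true component and bounds its weight. Adding the weights finishes the proof. No permutations need to be reconciled and no smoothness is used. The only auxiliary fact is the linear independence of exponentials of polynomials. This fact is classical, and the few lines that prove it below use the ideas of Teicher (1963) and Yakowitz and Spragins (1968).

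One qualification is unavoidable. Wang et al. (2016) assume that the domain of each $\mathbf X(t)$ contains an open set, without defining the domain. If this refers only to the marginal supports, their theorem is false (Example 1). We therefore prove it under a condition (D) on the covariate process, and we show that (D) is necessary. Thus, with competing coefficient functions taken from the same smooth class as the true ones, our proof covers every covariate process for which their theorem is true.

Section 2 describes the model and states the identifiability result. Section 3 shows that the covariate condition cannot be weakened, and Section 4 contains some closing comments. The proofs are collected in the Appendix.

## 2. Mixtures of Functional Linear Models

### 2.1. Model Specification

Let $T$ be an interval of positive length and $\mathbf X$ a process on $T$ with values in $\mathbb R^p$. A latent class $\mathcal C$, independent of $\mathbf X$, equals $c\in\{1,\dots,C\}$ with probability $\pi_c>0$. Given $\mathbf X$ and $\mathcal C=c$, the response $y$ is a Gaussian process with mean and covariance

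$$\mathbf X(t)^T\boldsymbol\beta_c(t),\qquad K_c(s,t)=\Gamma_c(s,t)+\sigma^2 I(s=t). \tag{2.1}$$

Here $\Gamma_c$ is the covariance of the trajectory effect and $\sigma^2\ge0$ is the variance of the measurement error. Coefficient functions belong to a fixed vector space $\mathcal B$ of functions from $T$ to $\mathbb R^p$. The smooth functions are the usual choice, but the space of all functions is also allowed.

A *representation* is a finite list of triples $(\lambda_g,\boldsymbol\gamma_g,\Omega_g)$, $g=1,\dots,G$, each consisting of a weight, a coefficient function in $\mathcal B$ and an arbitrary covariance function. As usual, the weights are positive with sum one, and the pairs $(\boldsymbol\gamma_g,\Omega_g)$ are distinct. Without this convention any component could be split in two.

**Definition 1.** *The mixture (2.1) is identifiable if every representation that gives $(\mathbf X,y)$ the same finite-dimensional distributions has $G=C$ and, after relabeling,*

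$$\lambda_c=\pi_c,\qquad \boldsymbol\gamma_c=\boldsymbol\beta_c,\qquad \Omega_c=K_c,\qquad c=1,\dots,C.$$

A continuous $\Gamma_c$ is determined by its values off the diagonal, where it equals $K_c$. In that case Definition 1 also identifies $\Gamma_c$ and $\sigma^2$ separately.

### 2.2. Identifiability

Following Wang et al. (2016), put

$$\mathbf S=\{t\in T:(\boldsymbol\beta_i(t),\Gamma_i(t,t))=(\boldsymbol\beta_j(t),\Gamma_j(t,t))\text{ for some }i\ne j\}.$$

The following condition says that the covariate can reveal several differences between coefficient functions simultaneously.

**Condition (D) at $t_0$.** *Whenever $\mathbf b_1,\dots,\mathbf b_m\in\mathcal B$ are nonzero functions and at most one of them vanishes at $t_0$, there are times $s_1,\dots,s_m$, not necessarily distinct, such that*

$$P\Big\{\prod_{j=1}^m\mathbf X(s_j)^T\mathbf b_j(s_j)\ne0\Big\}>0. \tag{2.2}$$

**Theorem 1.** *If $t_0\in T\setminus\mathbf S$ and (D) holds at $t_0$, then the mixture (2.1) is identifiable.*

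The next statement expresses this in terms of the open set assumption.

**Corollary 1.** *Suppose that $t_0\in T\setminus\mathbf S$ and that the support of $\mathbf X(t)$ contains a nonempty open set for every $t\in T$. The mixture (2.1) is identifiable in each of the following cases:*

*(a) $\mathbf X(t_0)$ has a density;*

*(b) for every $t$, the support of $(\mathbf X(t_0),\mathbf X(t))$ contains a convex set whose two projections onto $\mathbb R^p$ have nonempty interior;*

*(c) the members of $\mathcal B$ are real analytic;*

*(d) the functions $\Gamma_1,\dots,\Gamma_C$ are distinct.*

Case (b) includes covariates that vary freely, so that their joint supports at distinct times are products. It also includes covariates that are constant in time. In cases (a), (b) and (d) we may take $\mathcal B$ to be all functions, so the competing representation need not be smooth.

If the model has an intercept, open sets and densities are understood relative to $\{1\}\times\mathbb R^{p-1}$. The proofs still apply, because a nonzero linear form restricts to a nonzero affine function there. If $\mathbf X$ ranges over a prescribed set of curves instead of being random, Theorem 1 and its proof hold with "almost surely" read as "for every curve" and "with positive probability" as "for some curve".

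## 3. Necessity of the Covariate Condition

### 3.1. Marginal Supports Are Not Enough

The following example is a functional version of the label switching studied by Hennig (2000).

**Example 1.** Let $T=[0,1]$ and $p=1$. Put $\psi(r)=e^{-1/r}$ for $r>0$ and $\psi(r)=0$ otherwise. Draw $Z\sim N(0,1)$, toss an independent fair coin, and set

$$X(t)=Z\psi(2/3-t)\ \text{ on heads},\qquad X(t)=Z\psi(t-1/3)\ \text{ on tails}.$$

The paths of $X$ are infinitely differentiable, and every $X(t)$ has support $\mathbb R$. Let $b_1(t)=\psi(1/3-t)$ and $b_2(t)=\psi(t-2/3)$. Consider the two mixtures with coefficient functions

$$\{0,\ b_1+b_2\}\qquad\text{and}\qquad\{b_1,\ b_2\},$$

both with equal weights, the same $\sigma^2$, and $\Gamma(s,t)=e^{-(s-t)^2}$ in every component. Both have $\mathbf S=[1/3,2/3]$.

On heads $Xb_2\equiv0$, so both mixtures have the mean curves $\{0,Xb_1\}$. On tails $Xb_1\equiv0$, so both have the mean curves $\{0,Xb_2\}$. Hence the two mixtures give $(X,y)$ the same distribution, although they have no component in common.

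This example meets every hypothesis of Theorem 1 of Wang et al. (2016) when "domain" means marginal support. Their argument links the labels at two times through the joint law of the responses, which tacitly requires a covariate value that separates the components at both times. Here $X(0)X(1)=0$.

### 3.2. A Converse

Every failure of (D) leads to an example of the same kind.

**Theorem 2.** *Suppose that (D) fails at $t_0$, and fix any covariance function $\Gamma$ and any $\sigma^2\ge0$. Then there is a mixture (2.1), with coefficients in $\mathcal B$ and all $\Gamma_c=\Gamma$, that satisfies $t_0\notin\mathbf S$ and is not identifiable.*

In particular, take $\mathcal B$ to be the smooth functions and $\Gamma$ smooth and positive definite. Theorems 1 and 2 show that the identifiability assertion of Wang et al. (2016) is true for a given $\mathbf X$ if and only if (D) holds at every $t_0\in T$.

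## 4. Concluding Remarks

We have shown that a mixture of concurrent functional linear models with Gaussian errors is identifiable when its components are distinct at a time at which (D) holds, and that (D) cannot be weakened as an assumption on the covariate process. The proof compares whole components at once, so it never has to follow labels through time.

The separating time serves only to make (D) applicable. If every $\mathbf X(t)$ has a density, then (2.2) holds for any nonzero functions, by choosing $s_j$ with $\mathbf b_j(s_j)\neq0$. The same proof then identifies every mixture with distinct pairs $(\boldsymbol\beta_c,K_c)$, even when $\mathbf S=T$.

## Appendix

**Lemma 1.** *If $q_1,\dots,q_n$ are distinct real polynomials on $\mathbb R^d$ that vanish at the origin, then $e^{q_1},\dots,e^{q_n}$ are linearly independent.*

**Proof.** Suppose that $\sum_i w_ie^{q_i}=0$ is a nontrivial relation, and discard the terms with $w_i=0$. Choose $\mathbf u$ at which the nonzero polynomial $\prod_{i<j}(q_i-q_j)$ does not vanish. For $i\ne j$, the polynomial $z\mapsto q_i(z\mathbf u)-q_j(z\mathbf u)$ vanishes at $0$ but not at $1$, so it tends to $+\infty$ or $-\infty$ as $z\to\infty$. Let $q_k(z\mathbf u)$ be the exponent that is eventually largest. Evaluating the relation at $z\mathbf u$, dividing by $e^{q_k(z\mathbf u)}$ and letting $z\to\infty$ gives $w_k=0$, a contradiction. ∎

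**Proof of Theorem 1.** Write $\theta_c=(\boldsymbol\beta_c,K_c)$, and let $\eta_g=(\boldsymbol\gamma_g,\Omega_g)$, with weights $\lambda_g$, be a competing representation. For a finite set $F\subset T$, a covariate value $\mathbf x=(\mathbf x_t)_{t\in F}$ and a pair $\theta=(\boldsymbol\beta,K)$, define the polynomial

$$q_\theta(\mathbf u)=\sum_{t\in F}u_t\,\mathbf x_t^T\boldsymbol\beta(t)+\frac12\sum_{s,t\in F}u_su_tK(s,t),\qquad \mathbf u\in\mathbb R^F.$$

The two representations give $(y(t))_{t\in F}$ the same conditional law given $(\mathbf X(t))_{t\in F}=\mathbf x$, for almost every $\mathbf x$. For such $\mathbf x$, taking moment generating functions yields the identity in $\mathbf u$

$$\sum_{c=1}^C\pi_c\,e^{q_{\theta_c}}=\sum_{h=1}^G\lambda_h\,e^{q_{\eta_h}}. \tag{A.1}$$

Fix $g$ and let $\Theta=\{\theta_1,\dots,\theta_C\}\cup\{\eta_g\}$. For each unordered pair of distinct members of $\Theta$ with the same covariance function, form the difference of their coefficient functions. This gives nonzero functions $\mathbf b_1,\dots,\mathbf b_m$. Since $t_0\notin\mathbf S$, no two of the $\theta_c$ share both their covariance function and their coefficient at $t_0$. So a difference vanishing at $t_0$ must come from a pair $\{\eta_g,\theta_c\}$, and only one $c$ can qualify. Thus (D) applies.

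Let $F$ contain $t_0$, the times $s_j$ given by (D), and, for each remaining pair in $\Theta$, times $s,t$ at which the two covariances differ. By (2.2), there is an $\mathbf x$ that satisfies (A.1) and has $\mathbf x_{s_j}^T\mathbf b_j(s_j)\ne0$ for all $j$. At this $\mathbf x$, distinct members of $\Theta$ have distinct polynomials, since either their linear parts or their quadratic parts differ.

By Lemma 1, the total coefficient of $e^{q_{\eta_g}}$ is the same on both sides of (A.1). On the right it is at least $\lambda_g>0$. Hence $q_{\eta_g}=q_{\theta_c}$ for some $c=c(g)$, which forces $\eta_g=\theta_{c(g)}$. The coefficient on the left is then exactly $\pi_{c(g)}$, so $\lambda_g\le\pi_{c(g)}$.

The $\eta_g$ are distinct, so $g\mapsto c(g)$ is injective and

$$1=\sum_g\lambda_g\le\sum_g\pi_{c(g)}\le1.$$

Equality holds throughout. Therefore $\lambda_g=\pi_{c(g)}$ for every $g$, and the map is onto because every $\pi_c$ is positive. ∎

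**Proof of Corollary 1.** We use two facts. A nonzero polynomial cannot vanish on a nonempty open set. A continuous function that is nonzero at a point of the support of a random vector is nonzero with positive probability.

For (a) and (b), order the functions in (D) so that $\mathbf b_j(t_0)\ne0$ for $j<m$. Take $s_j=t_0$ for $j<m$, and choose $s_m$ with $\mathbf b_m(s_m)\ne0$. In case (a), the first $m-1$ factors in (2.2) are almost surely nonzero, and the last is nonzero with positive probability. In case (b), take the convex set for $t=s_m$. Each factor is a nonzero affine function on the affine hull of this set, and the set has interior in its hull. So the product is nonzero somewhere on the set.

In case (c), each $\mathbf b_j$ has isolated zeros, so there is a time $s$ at which none vanishes. With all $s_j=s$, the product is a nonzero polynomial in $\mathbf X(s)$, and (2.2) follows. Thus (D) holds in cases (a)–(c).

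In case (d), the list in the proof of Theorem 1 has $m\le1$. For a single function, (2.2) follows directly from the open set assumption. ∎

**Proof of Theorem 2.** Let $\mathbf b_1,\dots,\mathbf b_m$ violate (D), ordered so that $\mathbf b_j(t_0)\ne0$ for $j<m$. After multiplying them by positive constants, we may assume that $\|\mathbf b_j(t_0)\|=2^j$ for $j<m$ and $\|\mathbf b_m(t_0)\|\le1$. For $A\subset\{1,\dots,m\}$ put $\mathbf b_A=\sum_{j\in A}\mathbf b_j$.

If $A$ and $A'$ differ at an index below $m$, and $j$ is the largest such index, then

$$\|\mathbf b_A(t_0)-\mathbf b_{A'}(t_0)\|\ge2^j-\sum_{1\le i<j}2^i-1=1.$$

If they differ only at $m$, then their sizes have opposite parity and $\mathbf b_A-\mathbf b_{A'}=\pm\mathbf b_m\neq0$. So all the $\mathbf b_A$ are distinct, and those of equal parity are distinct at $t_0$.

Form one mixture from the $\mathbf b_A$ with $|A|$ even and another from those with $|A|$ odd. Give every component the weight $2^{1-m}$ and the covariance $K(s,t)=\Gamma(s,t)+\sigma^2I(s=t)$. Both mixtures have $t_0\notin\mathbf S$, and they share no component. On a finite set $F$, the difference of their conditional moment generating functions is

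$$2^{1-m}\exp\Big\{\frac12\sum_{s,t\in F}u_su_tK(s,t)\Big\}\prod_{j=1}^m\Big[1-\exp\Big\{\sum_{t\in F}u_t\mathbf X(t)^T\mathbf b_j(t)\Big\}\Big]. \tag{A.2}$$

Almost surely, the product in (2.2) vanishes for all of the finitely many choices $(s_1,\dots,s_m)\in F^m$. On that event, some $j$ has $\mathbf X(t)^T\mathbf b_j(t)=0$ for every $t\in F$, so (A.2) vanishes for all $\mathbf u$. The two mixtures therefore have the same finite-dimensional distributions. ∎
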